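# A CENTRAL LIMIT THEOREM AT RATE $n^{5/14}$ FOR THE CONVEX SHORTT OF A PLANAR ELLIPTICAL SAMPLE

Claude

*Autonomous unpublished manuscript*

A convex shortt of a bivariate sample is a convex set of least area containing at least a fraction $t$ of the observations. For shortest intervals and minimum volume ellipsoids, the position of the optimal set converges at the cube root rate. We show that the planar convex shortt does better. Fix $t$, and let the density be elliptical and unimodal, and twice continuously differentiable with non-zero gradient near the contour of probability $t$. Then the deviation of the boundary from that contour, multiplied by $n^{5/14}$ and integrated against Lipschitz functions, has the limit law of the derivative of a Brownian bridge. In particular the centroid and the inertia matrix of the shortt are asymptotically normal at rate $n^{5/14}$. The main step is a decay of correlations along the optimal boundary.

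*Key words:* convex set, cube root asymptotics, excess mass, minimum volume set, robust location estimation, shortt.

*AMS Subject Classification:* Primary 62G20, 62G35; secondary 60D05, 60F05.

## 1. Introduction and the Main Result

Let $X_1,X_2,\dots$ be i.i.d. random vectors in the plane and fix $0<t<1$. A *convex shortt* $A_n$ is a convex set of minimal area containing at least $tn$ of the first $n$ observations (cf. Sager [16]). On the line this definition gives the shortest interval with fraction $t$.

The size of a shortt is asymptotically normal at rate $\sqrt n$; see Grübel [8] for the line and Einmahl and Mason [6] for the plane. Its position is more delicate. On the line the error has order $n^{-1/3}$ and the limit is not normal (Kim and Pollard [10]). Einmahl and Geilen [5] bounded this error uniformly in $t\in[\eta,1-\eta]$, and that bound dictates the rate of their strong approximation of the shortt process. The cube root persists for the minimum volume ellipsoid (Davies [4]). It also holds in the set-valued theory of Berthet and Einmahl [2], which requires the loss of excess mass to be at least quadratic in the Hausdorff distance.

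That requirement fails for convex sets around a smooth contour. The entropy bounds of Polonik [14, 15] give the slower order $n^{-2/7}$ for the symmetric difference; see also Hartigan [9]. To our knowledge, no better bound and no limit law for the position of $A_n$ have been published. We show that the position converges *faster* than the cube root, and that its limit is normal.

The shortt is affine equivariant, so we put an elliptical distribution in standard form. Throughout we assume:

- $X_1$ has density $f(x)=g(\|x\|)$ with $g$ non-increasing;
- the unit disc $B$ has probability $t$;
- $g$ is twice continuously differentiable near $1$, and $g'(1)<0$.

Let $\rho_n(\alpha)$ be the distance from the origin to the boundary of $A_n$ in direction $\alpha$, and set
$$N=\bigl(n\,g'(1)^2/g(1)\bigr)^{1/7}.$$

**Theorem 1.1.** *There is a universal constant $\sigma\in(0,\infty)$ such that, under the above assumptions, for every Lipschitz function $\phi$ on the circle with mean value $\bar\phi$,*
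$$N^{5/2}\int_0^{2\pi}\phi(\alpha)\bigl(\rho_n(\alpha)-1\bigr)\,d\alpha\ \xrightarrow{d}\ \mathcal N\Bigl(0,\ \sigma^2\int_0^{2\pi}(\phi-\bar\phi)^2\,d\alpha\Bigr).$$
*Moreover,*
$$\sup_\alpha|\rho_n(\alpha)-1|=O_P\bigl((\log n/n)^{2/7}\bigr).\tag{1}$$

**Remark 1.** The boundary deviates from the circle by about $N^{-2}$, and we prove that these deviations decorrelate over arcs of length $1/N$. Averaging over the arcs gains a factor $N^{-1/2}$, which explains the rate $N^{5/2}\asymp n^{5/14}$. The two endpoints of an interval, or the five parameters of an ellipse, allow no such averaging.

**Remark 2.** The constant $\sigma^2$ is the integrated covariance of the optimal concave curve in a planar white noise with drift; see (15). We do not know its value. Non-elliptical densities and higher dimensions are not treated here.

Section 2 contains two applications, and Section 3 the proof.

## 2. Applications

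Suppose we observe $\theta+SX_i$, where the vector $\theta$ and the invertible matrix $S$ are unknown. Let $\theta_n$ and $V_n/4$ be the mean and the covariance matrix of the uniform distribution on a convex shortt of these data.

**Theorem 2.1.** *With $Z_1,\dots,Z_4$ independent and standard normal,*
$$N^{5/2}\Bigl(S^{-1}(\theta_n-\theta),\ S^{-1}V_nS^{-\top}-I\Bigr)\xrightarrow{d}\frac{\sigma}{\sqrt\pi}\left(\begin{pmatrix}Z_1\\Z_2\end{pmatrix},\ 2\begin{pmatrix}Z_3&Z_4\\Z_4&-Z_3\end{pmatrix}\right).$$

**Proof.** Take $\theta=0$ and $S=I$, and write $e=(\cos\alpha,\sin\alpha)^\top$. The area and the first two moments of $A_n$ are $\frac12\int\rho_n^2$, $\frac13\int\rho_n^3e$ and $\frac14\int\rho_n^4ee^\top$. By (1) we may linearize them in $\rho_n-1$. Now apply Theorem 1.1 to trigonometric polynomials of degree at most two. $\square$

Since $5/14>1/3$, the convex shortt has a better rate than the minimum volume ellipsoid, although the true contour is an ellipse.

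Next let $E_n$ be the estimator of Hartigan [9]: a compact convex set maximizing $P_n(A)-g(1)|A|$. Here $P_n$ is the empirical measure of $X_1,\dots,X_n$ and $|A|$ is the area.

**Theorem 2.2.** *Theorem 1.1 holds for $E_n$, with limiting variance $\sigma^2\int\phi^2$. In particular $N^{5/2}(|E_n|-\pi)\xrightarrow{d}\mathcal N(0,2\pi\sigma^2)$. The centroids of $E_n$ and $A_n$ differ by $o_P(n^{-5/14})$.*

**Proof.** The set $E_n$ is consistent [9, 14]. So, with probability tending to one, it maximizes the functional $Y$ of Section 3 over the class $\mathcal A$ used there. Apply Lemma 3.1, Proposition 3.2 and (18). $\square$

## 3. Proof of Theorem 1.1

We first study a Lagrangian version of the problem, and restore the constraint on the number of points at the end. The central result is Proposition 3.1, on the approximate coalescence of optimal curves. Proving coalescence by local changes of the environment is an idea from first-passage percolation; see Licea and Newman [12]. Lemma 3.2 is a relative of the isolation lemma in [13], and the dilation in Lemma 3.5 corresponds to the shift invariance used by Groeneboom [7].

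Below, $n$ is large and $C,c$ are positive constants that may change from line to line.

We need the following known facts. Let a Poisson process $\Pi$ have intensity at most $\mu/|R|$ on a parallelogram $R$. Let $S$ be the supremum of $|\Pi(D)-E\Pi(D)|$ over convex $D\subset R$. Then
$$ES\le C\sqrt\mu,\qquad P(S\ge ES+y)\le\exp\bigl(-y^2/(2\mu+2y)\bigr).\tag{2}$$
The first bound follows from Corollary 2.7.9 and Theorem 2.14.2 of [17], and the second from Proposition 3.1 of Wu [18]. As a constant intensity tends to infinity, the standardized process indexed by convex subsets of $R$ converges weakly to white noise, which is continuous for the symmetric difference metric (Bolthausen [3]). Finally, Harris' inequality [11, Theorem 20.4] says that two events are positively correlated if both are preserved by adding points in a given set and deleting points outside it.

**The Lagrangian problem.** The Glivenko–Cantelli theorem for convex sets gives $P(A_n)\ge t-o_P(1)$ and $|A_n|\le\pi+o_P(1)$. Hence $\int_{A_n\triangle B}|f-g(1)|\to0$, and by convexity $\sup|\rho_n-1|\to0$, in probability.

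Let $\mathcal A$ be the class of compact convex sets whose radial function satisfies $|\rho_A-1|\le\delta_n$. Here $\delta_n\ge1/N$ tends to zero so slowly that $P(A_n\in\mathcal A)\to1$. The annulus $|\|x\|-1|\le\delta_n$ has vanishing probability. So by [1] we may assume that on it the sample coincides, with probability tending to one, with a Poisson process $\Pi$ of intensity $nf$.

Put $\nu=ng(1)N^{-3}$, so that $\sqrt\nu=N^2g(1)/|g'(1)|$. For $x$ on a circle of length $2\pi N$ define
$$z_A(x)=\tfrac12N^2\bigl(\rho_A(x/N)^2-1\bigr),\qquad m(A)=\int z_A\,dx=N^3(|A|-\pi),$$
$$Y(A)=\nu^{-1/2}\bigl(\Pi(A)-\Pi(B)\bigr)-\nu^{1/2}m(A).\tag{3}$$
A *tilt* is a function $\lambda$ on this circle with $|\lambda|\le2$. Set $Y_\lambda(A)=Y(A)+\int\lambda z_A$. Let $F(\lambda)$ be the maximum of $Y_\lambda$ over $\mathcal A$, let $K_\lambda$ be a maximizer, and write $z_\lambda=z_{K_\lambda}$.

**Local coordinates.** Rotate a given direction to the second coordinate axis and use the projective chart
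$$(x,y)=\bigl(Nx_1/x_2,\ N^2(1-1/x_2)\bigr),\qquad |x|\le N/10.$$
Rays become vertical lines, and sets in $\mathcal A$ become regions under concave graphs. The unit circle becomes $q(x)=N^2(1-\sqrt{1+x^2/N^2})$, with $-2\le q''\le-1/2$. Define the tubes $\mathbb T(H)=\{|y-q(x)|\le H\}$ for $H\le2\delta_nN^2$.

In these tubes $\Pi$ has intensity between $\nu/2$ and $2\nu$. The functional $Y_\lambda$ is given by the signed measure $\nu^{-1/2}(\Pi-E\Pi)+d(x,y)\,dx\,dy$, where
$$\tfrac12|y-q|-3\le-d\cdot\operatorname{sgn}(y-q)\le2|y-q|+3.\tag{4}$$
We call the two terms *noise* and *drift*. Up to the end of the proof of Proposition 3.1 the tilt is fixed, and we denote this measure by $Y$. All constants are uniform in the tilt.

Given an interval $I$ and a tube, a *path* is a concave function $w$ on $I$ with graph in the tube. Its value $Y(w)$ is the measure of the part of the tube on or below its graph. A *modification* of $w$ is a path that agrees with $w$ near both ends of $I$. We call $w$ *$\eta$-stable* if no modification raises its value by more than $\eta$.

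Two paths can be *exchanged* at a point $x$. Suppose $w(x)\le u(x)$. Let $l$ be a tangent of $w$ at $x$, and let $[x_1,x_2]=\{u\ge l\}$. The path $w|u$ follows $w$ up to $x$, then $l$ up to $x_2$, then $u$. The path $u|w$ follows $u$ up to $x_1$, then $l$ up to $x$, then $w$. Both are concave and lie between $u$ and $w$, and
$$Y(w|u)+Y(u|w)=Y(u)+Y(w)-Y(G),\tag{5}$$
where $G=\{l<y\le u\}$ is a convex *cap* with base $[x_1,x_2]$. Two exchanges with disjoint bases produce paths $w|u|w$ and $u|w|u$.

The curvature of $q$ has three consequences. A segment in $\mathbb T(h)$ has horizontal length at most $6\sqrt h$. A path that stays in $\mathbb T(h)$ within distance $\sqrt h$ of $x$ satisfies $|w'-q'|\le C\sqrt h$ at $x$. And for convex $D$,
$$|D\cap\mathbb T(h)|\le Ch^{3/4}|D|^{1/2}.\tag{6}$$
Indeed, if the left side $b$ exceeds $Ch^{3/2}$, then $D$ contains three points of the tube with abscissae at least $cb/h$ apart, so $|D|\ge c(b/h)^3$.

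**Lemma 3.1.** *Let $C\le H\le H_0$, and let $I$ contain all points within $100\sqrt{H_0}$ of $x_0$. Outside an event of probability $C\exp(-cH^{7/2})$, every $H$-stable path in $\mathbb T(H_0)$ satisfies $|w-q|\le H$ for $|x-x_0|\le20\sqrt H$. The same holds for the boundary of every $A\in\mathcal A$ with $Y_\lambda(A)\ge F(\lambda)-H$.*

**Proof.** Start at a point where $h=|w-q|>H$. As long as $|w-q|>2h$ somewhere within distance $20\sqrt h$, move there and update $h$. We stop at a point $x_1$ with $|x_1-x_0|\le70\sqrt h$.

Exchange $w$ with $q$ at $x_1\pm10\sqrt h$. The modification $w|q|w$ lies between $w$ and $q$, and equals $q$ within distance $\sqrt h$ of $x_1$. Also $|w-q|\ge h/2$ on an interval of length $c\sqrt h$ around $x_1$. By (4), the drift part of the value increases by at least $ch^{5/2}$.

Hence some convex set carries noise of modulus at least $ch^{5/2}$. It lies in a parallelogram of area $Ch^{3/2}$ that depends only on $x_0$ and the dyadic range of $h$. Since $h\le\sqrt\nu$, this has probability at most $\exp(-ch^{7/2})$ by (2). Sum over dyadic $h$.

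The last assertion follows because our modification does not leave $\mathcal A$. $\square$

Now let $N^{-3/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Note that $\nu\varepsilon^{5/2}\ge1$. Put
$$\Lambda=\log^2(1/\varepsilon),\qquad J=\lceil\log^2\Lambda\rceil.$$
Then $2^J$ dominates every power of $\Lambda$, whereas $\exp(J^C)=\varepsilon^{-o(1)}$. We consider paths in $\mathbb T(\Lambda)$ over an interval $I$ of length at most $1/\varepsilon$, and we restrict $Y$ to this region.

Let $\mathcal G$ be the event that every convex $D$ carries noise of modulus at most $\Lambda(|D|^{1/2}+\varepsilon^{5/4})$. There is a family of $\varepsilon^{-C}$ rectangles such that the relevant part of each $D$ lies in a member of area at most $C(|D|+\varepsilon^{5/2})$. So $P(\mathcal G)\ge1-\varepsilon$ by (2). On $\mathcal G$, by (4) and (6),
$$|Y(D)|\le\Lambda^2\bigl(|D|^{1/2}+\varepsilon^{5/4}\bigr)\quad\text{for all convex }D.\tag{7}$$

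By compactness, there is a finite list of paths that approximates every path from above, in $L_1$, to any given accuracy. Choose a list whose best member is always within $N^{-3}\le\varepsilon^2$ of the supremum of $Y$, for every tilt. The *reference path* $u$ is the first best member.

For a deterministic path $v$, call an event *$v$-monotone* if it is preserved by adding points on or below $v$ and deleting points above $v$. The event $\{u=v\}$ is $v$-monotone.

**Lemma 3.2.** *Let $\mathcal E_i\subset\{u=v_i\}$ be disjoint events. Let $D_i$ be convex sets of area at least $a$, each on one side of $v_i$. Suppose $\mathcal E_i$ is preserved by adding points to $D_i$ if $D_i$ is below $v_i$, and by deleting points from $D_i$ otherwise. Let $\eta\ge\varepsilon^{5/4}$. Let $\mathcal B$ be the event that some $\mathcal E_i$ occurs and $D_i$ lies between $u$ and some path $w$ with $Y(w)\ge Y(u)-\eta$. Then $P(\mathcal B)\le\varepsilon+C\Lambda\eta/\sqrt a$.*

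**Proof.** We may suppose that $\Lambda\eta/\sqrt a$ is small and that all $D_i$ lie in the tube. Let $k=\lceil3\eta\sqrt\nu\rceil\le4\eta\sqrt\nu$. According to the side, either add $k$ independent points to $D_i$, with law proportional to the intensity, or delete $k$ of its points at random.

This carries the law of $\Pi$ given $\Pi(D_i)=j$ to the law given $\Pi(D_i)=j\pm k$. It raises $Y(v_i)-Y(w)$ by at least $3\eta$ whenever $D_i$ lies between $v_i$ and $w$. So it maps $\mathcal E_i$ into $\mathcal E_i\setminus\mathcal B$.

On $\mathcal G$ we have $|j-\mu|\le C\Lambda\sqrt\mu$, where $\mu=E\Pi(D_i)\ge\nu a/2$. The ratio of the Poisson probabilities of $j\pm k$ and $j$ is then at least $1-Ck\Lambda/\sqrt\mu$. Thus
$$P(\mathcal E_i\setminus\mathcal B)\ge(1-C\Lambda\eta/\sqrt a)\,P(\mathcal E_i\cap\mathcal G).$$
Sum over $i$. $\square$

Let $x$ be at distance at least $\Lambda$ from the ends of $I$, and let $\varepsilon\le\eta\le1$. If $|w(x)-u(x)|>\sqrt\eta$, then one of two parallelograms of area $c\eta/\sqrt\Lambda$, determined by $u$, lies between $u$ and $w$. Lemma 3.2 therefore gives
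$$E\sup\{|w(x)-u(x)|:\ Y(w)\ge Y(u)-\eta\}\le C\Lambda^3\sqrt\eta.\tag{8}$$

The next lemma says that, at a given scale, a concave function bends on both sides of most points.

**Lemma 3.3.** *Let $v$ be concave, $a>0$ and $T,M\ge8$. Let $l_p$ be a tangent at $p$, and define $r=r(p)$ and $h=h(p)$ by*
$$h=\max_\pm(l_p-v)(p\pm r),\qquad rh=a.$$
*Let $U$ be an interval. Suppose that $v$ is defined on the concentric interval $5U$, and that $3Mr\le|U|$ on $3U$. Then*
$$(l_p-v)(p\pm3Mr)\ge TMh\tag{9}$$
*for all $p\in U$ outside a set of measure $C|U|TM^{-1}\log(TM)$.*

**Proof.** Let $\kappa$ be the measure $-v''$, and set
$$b(p)=\sup\{x:\ x^2\kappa(p-x,p+x)\le a/2\}.$$
Then $b$ is positive and $1$-Lipschitz, and $b\le r$. If $\kappa(p,p+Mb)\ge Ta/(2b^2)$, then $\kappa(p,p+Mr)\ge Th/(2r)$, and (9) holds with the plus sign.

For dyadic $s$, let $U_s$ consist of the remaining $p\in U$ with $s\le b(p)<2s$. For such $p$, the window $(p,p+Ms)$ has $\kappa$-measure less than $Ta/(2s^2)$. Each point with $b<2s$ has mass more than $a/(8s^2)$ within distance $2s$. So these points occupy measure at most $CTs$ of the window. On the other hand, $s/\sqrt T\le b\le(M+2)s$ on the window, except possibly within distance $s$ of its ends.

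The windows cover all but finitely many points of $U_s$, and a minimal subcover of a compact set has overlap at most two. Hence
$$|U_s|\le CTM^{-1}\bigl|\{p\in3U:\ s/\sqrt T\le b(p)\le(M+2)s\}\bigr|.$$
Sum over $s$, and treat the minus sign in the same way. $\square$

A *box* is a parallelogram $R$ with two vertical sides. We write $Y_R$ for the restriction of $Y$ to $R$. We say that $R$ *attracts to $v$* if
$$Y_R(w')-Y_R(w)\ge|R|^{1/2}$$
for all paths $w,w'$ with the following two properties: over the base of $R$ the path $w'$ lies between $w$ and $v$; and the region between $w$ and $w'$ fills at least a fraction $J^{-9}$ of $R$. This event is $v$-monotone.

**Lemma 3.4.** *There is a constant $C_1$ with the following property. Let $v$ be a path, let $\varepsilon^22^{-J}\le a\le2^J$, and let $U\subset I$ be an interval of length $2^{C_1J}$. Over $U$ we can choose, depending only on $v,a,U$,*

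- *five convex test sets, each of area at least $a/16$ and on one side of $v$;*
- *at most $CJ^3$ boxes, each of area at least $\varepsilon^{9/4}$.*

*Suppose that $\mathcal G$ holds and that all these boxes attract to $v$. Let $w$ be $\varepsilon^2$-stable, with no test set lying between $v$ and $w$. Then $w$ can be exchanged with $v$ inside $U$, with a cap of area at most $J^72^{-J}a$. If $a=2^J$, no test set is contained in the tube.*

**Proof.** *Choice of the sets.* Put $T=40J$, $M=J^3$, $\Gamma=2^{3J}$ and $M'=2^{4J}$. Since $v$ lies in the tube, we have $h\ge r^2/4-2\Lambda$ in Lemma 3.3. So $r\le C2^{J/3}$ for all areas up to $2^J$.

By that lemma, the middle fifth of $U$ contains a point $p$ at which (9) holds with parameters $(T,M)$ for all the areas $2^{-j}a$, $0\le j\le J$, and also with parameters $(9\Gamma,M')$ for the area $a$. Let $r_j,h_j$ correspond to the area $2^{-j}a$.

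Change coordinates affinely so that $p=0$, $l_p=0$ and $r_0=h_0=1$. Areas are now measured in units of $a$, and we have
$$r_jh_j=2^{-j},\qquad v(\pm r_j)\ge-h_j,\qquad v(\pm3Mr_j)\le-h_j',\quad\text{where }h_j'=TMh_j.$$
Moreover $v(x)\le-3\Gamma|x|$ for $|x|\ge3M'$.

Let $L=4M'$. The test sets are
$$[\tfrac12,\tfrac34]\times[-1,-\tfrac34],\qquad[L-1,L]\times[-\Gamma L-1,-\Gamma L],$$
their mirror images in $x=0$, and $[-\frac14,\frac14]\times[1,2]$. If $a=2^J$, their vertical sides have length at least $c2^{2J/3}>2\Lambda$ in the original coordinates. This proves the last assertion.

If no test set lies between $v$ and $w$, concavity gives
$$w\ge-1\text{ on }[-\tfrac12,\tfrac12],\qquad w(\pm L)<-\Gamma L,\qquad w\le CL\text{ on }[-L,L].\tag{10}$$

Let $\tilde v\ge v$ be the infimum of the tangents of $v$ with slopes in $[-\Gamma,\Gamma]$. Write $[x_j^-,x_j^+]=\{\tilde v\ge-h_j'\}$. Then $|x_j^\pm|\le3Mr_j+h_j'/\Gamma\le4Mr_j$. The rectangle $[x_j^-,x_j^+]\times[-h_j',h_j']$ consists of a box $R_j$, over which $\tilde v=v$, and at most two strips, each of area at most $2(h_j')^2/\Gamma\le2^{-2J}$. We have $2^{-j}\le|R_j|\le12T^2M^22^{-j}$.

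Let $l$ be either the line $y=0$, with $x_l=0$, or a chosen tangent of $\tilde v$ at $x_l=x_j^\pm$. Our boxes are the $R_j$ and the sets
$$\{|x-x_l|\le2^i,\ 0\le y-l(x)\le2^{i'}\},\qquad|i|,|i'|\le CJ.$$

*Outer caps are small.* Suppose $w(x_l)\ge l(x_l)$. By (10), the cap $\{l<y\le w\}$ has its base in $[-L,L]$ and height at most $C\Gamma L$. If its area exceeded $2^{-2J}$, it would lie in one of our boxes and fill at least $1/16$ of it. Since $l\ge v$, attraction would make $\min(w,l)$ better than $w$ by more than $\varepsilon^2$. So each such cap has area at most $2^{-2J}$.

If $w(0)\ge0$, we exchange at $0$ and are done. Assume from now on that $w(0)<0$.

*The path is pulled up.* Let $\beta_j=1/2-10j/T\ge1/4$. We prove by induction that
$$w\ge-h_j\quad\text{for }|x|\le\beta_jr_j,\qquad0\le j\le J.\tag{11}$$
The case $j=0$ is in (10). Assume (11) for some $j<J$. Since $w(0)<0$, we have $w(x)\le4h_j|x|/r_j\le h_j'$ on $[x_j^-,x_j^+]$.

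At each of the points $x_j^\pm$ where $w>-h_j'$, cut $w$ by the chosen tangent of $\tilde v$. This removes at most two convex sets of area at most $2^{-2J}$. The resulting path $w_1$ still satisfies (11), and
$$[s^-,s^+]:=\{w_1\ge-h_j'\}\subset[x_j^-,x_j^+].$$
Let $l^\pm$ be tangents of $w_1$ at $s^\pm$. Define $w_2=w_1$ outside $[s^-,s^+]$. Inside, let $w_2$ be the minimum of $\tilde v$, $l^-$, $l^+$ and the upper boundary of the tube. Then $w_2$ is a modification of $w$. It lies between $w_1$ and $v$ over the base of $R_j$. The region between $w_1$ and $w_2$ is contained in $R_j$ and the two strips.

By (11), the slopes of $l^\pm$ have modulus at least $(TM-1)h_j/(4Mr_j)\ge Th_j/(5r_j)$. Hence both lines are non-negative, and $w_2=v$, for $|x|\le(\beta_j-5/T)r_j$.

Suppose (11) fails for $j+1$. By concavity there is an interval of length $5r_{j+1}/T$ on which $w_1<-h_{j+1}$ and $w_2=v\ge-h_{j+1}/2$. So the region between $w_1$ and $w_2$ has area at least $2^{-j}/T\ge J^{-9}|R_j|$ within $R_j$. We use attraction on $R_j$, and (7) for the cuts and the strips:
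$$Y(w_2)-Y(w)\ge\sqrt a\,2^{-J/2}-C\Lambda^2\bigl(\sqrt a\,2^{-J}+\varepsilon^{5/4}\bigr)>\varepsilon^2.$$
This contradicts stability, so (11) is proved.

By (11) with $j=J$, a tangent of $w$ at $0$ is at least $-13Mh_J>-h_J'$ for $|x|\le3Mr_J$. The cap that it cuts from $v$ therefore has area at most $78M^22^{-J}\le J^72^{-J}$. $\square$

Call $I$ an *$\varepsilon$-bottleneck* if there is one path $u$ with the following property: every $\varepsilon^2$-stable path has a modification that agrees with $u$ on the central unit interval of $I$ and loses at most $\varepsilon$ in value. This event depends only on the points in the tube over $I$.

**Proposition 3.1.** *An interval of length $\ell=\exp(J^{34})=\varepsilon^{-o(1)}$ is an $\varepsilon$-bottleneck with probability at least $1/2$.*

**Proof.** We first bound the probability of attraction. Let $v$ be a deterministic path with $|v-q|\le J^2$ over the base of a box $R$, where $|R|\ge\varepsilon^{9/4}$.

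By (4), the drift can oppose a move towards $v$ only inside $\mathbb T(J^2+6)$. By (6) it costs at most $CJ^{7/2}|R|^{1/2}$. Multiply the intensity on $R$ by $1+s$ below $v$ and by $1-s$ above $v$, where $s=J^{14}(\nu|R|)^{-1/2}<1$. This adds at least $\frac12J^5|R|^{1/2}$ to the mean gain of each move in the definition of attraction. So by (2), under the new law $R$ attracts with probability at least $1/2$.

The likelihood ratio has second moment at most $\exp(2J^{28})$. By the Cauchy–Schwarz inequality, the original probability is at least $\frac14\exp(-2J^{28})$. By Harris' inequality,
$$CJ^3\text{ such boxes all attract with probability at least }\exp(-J^{32}).\tag{12}$$

Put $a_k=2^{J-kJ/2}$ and $\eta_k=\Lambda^3(2^{-J}a_k)^{1/2}$. Let $k^*\le\Lambda$ be the first $k$ with $a_k\le\varepsilon^2$. On each side of the central unit interval choose disjoint *zones*, numbered $0,\dots,k^*$ from the outside inwards and at distance at least $\Lambda$ from the ends of $I$. Each zone consists of $\lceil\exp(J^{33})\rceil$ intervals $U$ of length $2^{C_1J}$. In zone $k$ we use the sets of Lemma 3.4 with $a=a_k$ and $v=u$, the reference path.

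By Lemma 3.1 and Markov's inequality, the following holds with probability at least $0.9$: in every zone, $|u-q|\le J^2$ on at least half of the intervals $U$.

Condition on $\{u=v\}$ for such a $v$. The event that all boxes of some $U$ in a given zone attract to $v$ is $v$-monotone. Its conditional probability is therefore at least its unconditional one. By (12) and independence, the latter exceeds $1-\Lambda^{-2}$. So with probability at least $0.8$ every zone contains such an interval. *Select* the first one in each zone.

Consider the event that $u=v$ and a given $U$ is selected. It is preserved by adding points below $v$, or deleting points above $v$, over $U$. So Lemma 3.2 applies to each test set of the selected interval of a zone $k+1$, with $\eta=\eta_k$. It gives the bound $\varepsilon+C\Lambda^42^{-J/4}$. Hence, with probability at least $1/2$, all of the following hold:

- $\mathcal G$ occurs;
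- each zone has a selected interval;
- for each $k<k^*$, no selected test set of a zone $k+1$ lies between $u$ and a path of value at least $Y(u)-\eta_k$.

On this event let $w$ be $\varepsilon^2$-stable. In the two zones $0$, no test set lies between $u$ and $w$. Suppose the same is true of the selected test sets in the two zones $k$. Exchange $w$ with $u$ in both. Lemma 3.4, (5) and (7) give
$$Y(u|w|u)+Y(w|u|w)\ge Y(u)+Y(w)-\eta_k/2.$$
Both $u$ and $w$ are $\varepsilon^2$-stable, so
$$Y(u|w|u)\ge Y(u)-\eta_k,\qquad Y(w|u|w)\ge Y(w)-\eta_k.$$
The path $u|w|u$ agrees with $w$ on the zones $k+1$, so the first inequality continues the induction. For $k=k^*$ the second inequality proves the proposition, because $\eta_{k^*}\le\varepsilon$. $\square$

At an $\varepsilon$-bottleneck, any two $\varepsilon^2$-stable paths can be made to agree in the middle. Their right halves can then be *swapped*, with a total loss of at most $2\varepsilon$.

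We return to the circle, and $Y$ again denotes (3). In the chart centred at the direction $x/N$, take the reference path for $Y_\lambda$ on $[-\varepsilon^{-1/100},\varepsilon^{-1/100}]$. Let $\xi_\lambda^\varepsilon(x)$ be its height at $0$. Write $\zeta_\lambda$ for $\xi_\lambda^\varepsilon$ with $\varepsilon=N^{-3/2}$. Then $|\zeta_\lambda(x)|\le C\log^2N$, and $\zeta_\lambda(x)$ depends only on the points within arc distance $N^{0.02}$ of $x$.

**Lemma 3.5.** *Uniformly in $x,x'$ and in the tilts:*

1. $E|z_\lambda(x)-\zeta_\lambda(x)|\le N^{-0.7}$.
2. $|\operatorname{Cov}(\zeta_\lambda(x),\zeta_{\lambda'}(x'))|\le C(1+\operatorname{dist}(x,x'))^{-3}$.
3. *$\|\zeta_\lambda(x)-\zeta_0(x)\|_2\to0$ if $\sup|\lambda|\to0$ as $n\to\infty$.*
4. *$E\zeta_\lambda(x)=\lambda(x)+O(N^{-0.6})$ if $\lambda$ is a constant in $[-1,1]$, or if $\lambda(x)=N^{-1/2}\psi(x/N)$ for a fixed Lipschitz function $\psi$.*

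**Proof.** Let $w$ be the boundary of $K_\lambda$ and $u$ the reference path. With probability at least $1-C\varepsilon$, the path $w$ lies in $\mathbb T(\Lambda)$ over the window, and each half of the window contains an $\varepsilon$-bottleneck. This follows from Lemma 3.1, Proposition 3.1 and independence.

Swap the middle parts of $u$ and $w$. Since $w$ is $0$-stable, we get a path of value at least $Y_\lambda(u)-4\varepsilon$ which agrees with $w$ at $0$. Also $w(0)=z_\lambda(x)+O(z_\lambda(x)^2/N^2)$, and $z_\lambda(x)$ has bounded moments by Lemma 3.1. So (8) yields
$$E|z_\lambda(x)-\xi_\lambda^\varepsilon(x)|\le C\Lambda^3\sqrt\varepsilon.$$
This proves assertion 1. As $|\xi_\lambda^\varepsilon|\le\Lambda$, it also shows that the fourth moments of $\xi_\lambda^\varepsilon(x)$ are bounded. By interpolation,
$$\|\zeta_\lambda(x)-\xi_\lambda^\varepsilon(x)\|_2\le C\varepsilon^{1/7}.\tag{13}$$
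The variables $\xi^\varepsilon$ are independent at distances exceeding $2\varepsilon^{-1/100}$, so assertion 2 follows. Assertion 3 follows from (13) and (8), on fixing $\varepsilon$ first.

For assertion 4, first let $\lambda$ be constant and put $s=\pm N^{-2/3}$. A dilation of the plane maps $z$ to $(1+2sN^{-2})z+s$. Restrict the maximum $F(\lambda)$ to sets with $|z_A|\le\log^2N$, and restrict $F(\lambda+s)$ to the dilates of these sets. By Lemma 3.1 this changes the expectations by $O(1/N)$. On the restricted class, Taylor's formula for $g$ gives
$$EY_\lambda(A)=\pi N\lambda^2-\tfrac12\int(z_A-\lambda)^2+O(N^{-1+o(1)}).$$
The same formula holds for $\lambda+s$ and the dilated set, and the two integrals differ by $O(N^{-1+o(1)})$.

The dilation changes the intensity by a factor $1+O(|s|N^{-2})$. Write each of the two Poisson processes as a common part plus an independent remainder. Apply (2) to the remainders, on $O(N)$ boxes covering the tube. This shows that they affect the expected maxima through the noise by at most $N^{1+o(1)}(|s|N^{-2})^{1/2}=o(1)$. Therefore
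$$EF(\lambda+s)-EF(\lambda)=\pi N(2\lambda s+s^2)+o(1).$$
Since $s\,m(K_\lambda)\le F(\lambda+s)-F(\lambda)$ for both signs of $s$, we obtain $Em(K_\lambda)=2\pi N\lambda+O(N^{2/3})$ from this display alone. Keeping the explicit error term $N^{o(1)}|s|^{1/2}$ found above in place of $o(1)$ gives the sharper estimate
$$Em(K_\lambda)=2\pi N\lambda+O(N^{1/3+o(1)}).\tag{14}$$
Assertion 4 for constant tilts follows from (14), assertion 1 and rotation invariance.

Finally, replacing $N^{-1/2}\psi(\cdot/N)$ by its value at $x$ changes differences of values on the window by less than $N^{-1.4}$. Apply (8). $\square$

For Lipschitz functions $\phi,\psi$ on the unit circle, put
$$L_\phi(A)=N^{-1/2}\int\phi(x/N)z_A(x)\,dx,\qquad Z_n(\phi)=L_\phi(K_0),\qquad\psi_N(x)=N^{-1/2}\psi(x/N).$$

**Proposition 3.2.** *There is a universal $\sigma\in(0,\infty)$ such that $Z_n(\phi)\xrightarrow{d}\mathcal N(0,\sigma^2\int\phi^2)$. Furthermore,*
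$$L_\phi(K_{\psi_N})=Z_n(\phi)+\int\phi\psi+o_P(1),\qquad F(\psi_N)=F(0)+Z_n(\psi)+\tfrac12\int\psi^2+o_P(1).$$

**Proof.** The first expansion follows from Lemma 3.5: after replacing $z$ by $\zeta$, the difference $L_\phi(K_{\psi_N})-Z_n(\phi)$ has mean tending to $\int\phi\psi$ and variance tending to $0$. The second follows by integration, since $L_\psi(K_{s\psi_N})$ is a subgradient of the convex function $s\mapsto F(s\psi_N)$.

Fix $\varepsilon$ and a constant $\lambda$. On bounded parts of a chart, $Y_\lambda$ converges weakly to
$$W(D)+\int_D(\lambda-y-x^2/2)\,dx\,dy,$$
where $W$ is white noise. The changes of chart converge to the shears that preserve the parabola $y=-x^2/2$. The paths on a window form a compact set in $L_1$, and the limiting maximizer is a.s. unique [10, Lemma 2.6].

Hence the finite-dimensional distributions of $\xi_\lambda^\varepsilon$ converge, jointly in $\varepsilon$, to those of the corresponding stationary processes $\Xi_\lambda^\varepsilon$ defined from $W$. By (13), $\Xi_0^\varepsilon(x)$ has an $L_2$ limit $\Xi(x)$ as $\varepsilon\downarrow0$, and the covariances of $\zeta_0$ converge to those of $\Xi$. Set
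$$\sigma^2=\int_{-\infty}^\infty\operatorname{Cov}\bigl(\Xi(0),\Xi(x)\bigr)\,dx.\tag{15}$$

By Lemma 3.5, $Z_n(\phi)$ differs by $o_P(1)$ from $N^{-1/2}\int\phi(x/N)(\zeta_0-E\zeta_0)(x)\,dx$, whose variance tends to $\sigma^2\int\phi^2$. Split the circle into blocks of length about $N^{0.1}$, separated by gaps of length $3N^{0.02}$. The gaps are negligible by assertion 2. The blocks contribute independent, uniformly small terms. So Lindeberg's theorem gives asymptotic normality.

It remains to prove $\sigma>0$. Let $k=\varepsilon^{-1/100}$, $\lambda=(6k\Lambda)^{-1/2}$ and $S_\lambda=\int_0^k\Xi_\lambda^\varepsilon$. The variables $S_\lambda$ and $S_0$ are the same functional of white noise with drift, on a region of area $6k\Lambda$. The two drifts differ by $\lambda$, so the chi-square distance of the two laws is $e-1$. By Cauchy–Schwarz, (13) and assertion 4,
$$2\operatorname{Var}S_0\ge(ES_\lambda-ES_0)^2\ge ck/\Lambda.$$
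On the other hand, $\operatorname{Var}S_0=k\sigma^2+O(1)$ by (13) and assertion 2. Let $\varepsilon\downarrow0$. $\square$

We now restore the constraint. The Lagrangian maximizers need not contain the required number of points, and we must correct this with a loss that tends to zero. Write $Z=Z_n(1)$.

**Proposition 3.3.** *We have $m(A_n)=o_P(1)$ and $Y(A_n)\ge F(0)-Z^2/(4\pi)-o_P(1)$.*

**Proof.** The disc $B$ contains $tn+O_P(\sqrt n)$ observations, and $\sqrt n/\nu\to0$. By Lemma 3.1 and (2), $0\le F(0)\le N^{1+o(1)}$ with probability tending to one. So (3) shows that a set $A\in\mathcal A$ with $Y(A)=F(0)+O_P(1)$ contains
$$tn+\nu\bigl(m(A)+o_P(1)\bigr)\tag{16}$$
observations.

Fix $\eta>0$. We shall construct, with probability at least $1-C\eta$, a set $A\in\mathcal A$ that contains exactly $\lceil tn\rceil$ observations and has $Y(A)\ge F(0)-Z^2/(4\pi)-C\eta$. This suffices. Indeed, $A_n$ has no fewer points and no larger area, so $Y(A_n)\ge Y(A)$, and then (16) bounds $m(A_n)$ from both sides.

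Choose $S$ so that $P(|Z|>S)\le\eta$, and then $\delta>0$ so that $S\delta$ is much smaller than $\eta$. Let $K$ be the maximizer for the constant tilt $sN^{-1/2}$. By Proposition 3.2,
$$m(K)=\sqrt N\,(Z+2\pi s+o_P(1)),\qquad Y(K)=F(0)-\pi s^2+o_P(1).$$
So, with probability at least $1-2\eta$, some $s\in\delta\mathbb Z\cap[-S,S]$ gives
$$\delta\le m(K)/\sqrt N\le9\delta,\qquad Y(K)\ge F(0)-Z^2/(4\pi)-\eta.$$
We treat each of these finitely many $s$ separately, and remove the surplus area on disjoint arcs.

*Step 1: reduction to a bounded surplus.* Let $\gamma_0=2S/\sqrt N$ and $\gamma_{i+1}=\gamma_i^{1/10}$. Use the indices $i$ for which $\gamma_i\le\gamma_*$, a small constant. Take disjoint arcs of lengths $b_0=N$ and $b_i=\gamma_i^{-3}$, $i\ge1$, inside one half of the circle.

Fix $i$. Write $\gamma=\gamma_i$, $K'=K_{-\gamma}$ and $\varepsilon=\gamma^{2/5}$. Consider the following events on arc $i$:

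- $\int(z_K-z_{K'})\ge\gamma b_i/4$;
- $|z_K|$ and $|z_{K'}|$ are at most $\Lambda/2$;
- every subarc of length $\gamma^{-1/200}$ contains an $\varepsilon$-bottleneck for $Y$.

By Lemma 3.5 and Chebyshev's inequality, the first event fails with probability $o(1)$ for $i=0$, and at most $C\gamma$ for $i\ge1$. The other two fail with probability at most $C\gamma$, by Lemma 3.1 and Proposition 3.1.

In a bottleneck, the tilts change values by at most $C\gamma\Lambda\ell\le\varepsilon^2$. So both boundaries are $\varepsilon^2$-stable there. Swap their parts between the first bottleneck and a later one. This turns $K$ and $K'$ into sets $\hat K$ and $\hat K'$ with
$$Y(\hat K)+Y(\hat K')\ge Y(K)+Y(K')-4\varepsilon,$$
$$m(\hat K)+m(\hat K')=m(K)+m(K')+O(\Lambda\ell).$$
Since $K'$ maximizes $Y-\gamma m$, we get
$$Y(\hat K)\ge Y(K)-\gamma\bigl(m(K)-m(\hat K)\bigr)-5\varepsilon.$$
As the later bottleneck moves along the arc, $m(\hat K)$ changes in steps smaller than $\gamma^{-1/100}$. Thus, for any $0\le R\le\gamma b_i/5$, we can lower $m$ by an amount in $[R-\gamma^{-1/100},R]$, with a loss of at most $\gamma R+5\varepsilon$.

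Apply this for $i=0,1,\dots$, each time with $R$ equal to the current value of $m-1$. For $i\ge1$ we have $R\le\gamma_i^{-1/10}$. The total loss is at most $18S\delta+C\gamma_*^{2/5}$, and the total failure probability is at most $C\gamma_*+o(1)$. Choose $\gamma_*$ small, depending on $\eta,S,\delta$. We end with $1\le m\le1+R_*$, where $R_*=\gamma_*^{-1/10}$.

*Step 2: exact adjustment.* We claim that, with probability tending to one, the other half of the boundary of $K$ has a cap of area at least $R_*+3$, in some chart, on whose convex subsets $|Y|\le\eta$.

Choose $b\ge4$ so that $\{-b\le y\le-x^2/2\}$ has area at least $R_*+4$. Let $Q=[-b,b]^2$. Define $d'=-\eta_1(y-q)$ on $Q$ and $d'=-(y-q)$ elsewhere, where $\eta_1>0$ is so small that $\int_Q|d'|\le\eta/2$.

Take a large constant $H$, and a rectangle $Q'\supset Q$ containing $\mathbb T(H)$ over $|x|\le20\sqrt H$. Let $\mathcal E$ be the event that $|Y(D)-\int_Dd'|\le\eta_2$ for all convex $D\subset Q'$. A centred Gaussian measure charges every ball around an element of its Cameron–Martin space. So weak convergence gives $\liminf P(\mathcal E)>0$ for every $\eta_2>0$.

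On $\mathcal E$, the noise within $Q'$ is bounded by a constant that does not depend on $H$. The noise outside $Q'$ is independent of $\mathcal E$. With probability at least $1/2$ it stays below half of the thresholds $ch^{5/2}$, $h\ge H$, in the proof of Lemma 3.1. When both events occur, the boundary $w$ of $K$ lies in $\mathbb T(H)$ over $|x|\le20\sqrt H$.

Compare $w$ with $w|q|w$, exchanging at $\pm10\sqrt H$. Optimality of $K$ gives
$$\tfrac12\eta_1\int_{-b}^b(w-q)^2\le2\eta_2+o(1).$$
For small $\eta_2$, the concave function $w$ is therefore uniformly close to $q$ on $|x|\le b-\frac12$. Its cap above $y=-b$ lies in $Q$ and has the required properties.

The thresholds with $h>\log^2N$ are exceeded with probability $o(1/N)$. The other conditions involve only an arc of length $O(\log N)$. Trying $\sqrt N$ well separated positions proves the claim.

Now cut this cap with a horizontal line moving downwards. The observations are removed one at a time, a.s. By (16) we start with more than $tn$ of them and finish with fewer. Stopping at $\lceil tn\rceil$ gives the set $A$. $\square$

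**Proof of Theorem 1.1.** By Proposition 3.3, $F(0)-Y(A_n)=O_P(1)$. Apply Lemma 3.1 with $H=C(\log N)^{2/7}$ at $O(N)$ points of the circle. This gives (1), and hence
$$N^{5/2}\int\phi\,(\rho_n-1)\,d\alpha=L_\phi(A_n)+o_P(1).\tag{17}$$
Since $L_1(A_n)=o_P(1)$, we may assume $\bar\phi=0$.

For fixed real $s$ and $\tau$, take $\psi=s+\tau\phi$ in the following consequence of Proposition 3.2:
$$\sup_{A\in\mathcal A}\bigl(Y(A)+L_\psi(A)\bigr)=F(0)+Z_n(\psi)+\tfrac12\int\psi^2+o_P(1).\tag{18}$$
Together with Proposition 3.3 this yields
$$\tau\bigl(L_\phi(A_n)-Z_n(\phi)\bigr)\le\pi\Bigl(s+\frac Z{2\pi}\Bigr)^2+\frac{\tau^2}2\int\phi^2+o_P(1).$$
Since $Z=O_P(1)$, the first term on the right can be made arbitrarily small by minimizing over a finite grid of values of $s$. Taking $\tau$ small and of both signs, we conclude that $L_\phi(A_n)=Z_n(\phi)+o_P(1)$. The theorem now follows from (17) and Proposition 3.2. $\square$

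## References

[1] A. D. Barbour and P. Hall, *On the rate of Poisson convergence*, Math. Proc. Cambridge Philos. Soc., 95 (1984), 473–480.

[2] P. Berthet and J. H. J. Einmahl, *Cube root weak convergence of empirical estimators of a density level set*, Ann. Statist., 50 (2022), 1423–1446.

[3] E. Bolthausen, *Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$*, Z. Wahrsch. verw. Gebiete, 43 (1978), 173–181.

[4] P. L. Davies, *The asymptotics of Rousseeuw's minimum volume ellipsoid estimator*, Ann. Statist., 20 (1992), 1828–1843.

[5] J. H. J. Einmahl and M. Geilen, *A strong approximation of the shortt process*, Math. Methods Statist., 9 (2000).

[6] J. H. J. Einmahl and D. M. Mason, *Generalized quantile processes*, Ann. Statist., 20 (1992), 1062–1078.

[7] P. Groeneboom, *Brownian motion with a parabolic drift and Airy functions*, Probab. Theory Related Fields, 81 (1989), 79–109.

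[8] R. Grübel, *The length of the shorth*, Ann. Statist., 16 (1988), 619–628.

[9] J. A. Hartigan, *Estimation of a convex density contour in two dimensions*, J. Amer. Statist. Assoc., 82 (1987), 267–270.

[10] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), 191–219.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, Cambridge, 2018.

[12] C. Licea and C. M. Newman, *Geodesics in two-dimensional first-passage percolation*, Ann. Probab., 24 (1996), 399–410.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), 105–113.

[14] W. Polonik, *Measuring mass concentrations and estimating density contour clusters – an excess mass approach*, Ann. Statist., 23 (1995), 855–881.

[15] W. Polonik, *Minimum volume sets and generalized quantile processes*, Stochastic Process. Appl., 69 (1997), 1–24.

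[16] T. W. Sager, *An iterative method for estimating a multivariate mode and isopleth*, J. Amer. Statist. Assoc., 74 (1979), 329–339.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[18] L. Wu, *A new modified logarithmic Sobolev inequality for Poisson point processes and several applications*, Probab. Theory Related Fields, 118 (2000), 427–438.
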